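# On Contamination of Finite Exchangeable Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small subarray of a large exchangeable array is close, in total variation, to a subarray of an infinite one, whatever the alphabet. We ask how large the array must be for the subarray to *contain* an infinitely exchangeable component of latent weight $1-\epsilon$. This determines how far the marginal bound of Pearson and Lladser on exchangeable weights can be strengthened for arrays. Fix the subarray size, and consider $k$ letters and $\epsilon\le1/2$. For two-way arrays, a size polynomial in $1/\epsilon$ and doubly exponential in a power of $k$ suffices. For arrays of any fixed order at least three, subarrays on at least six indices, and large $k$, the required size is a tower of height $k^{\Theta(1)}$ with $1/\epsilon$ on top. The lower bound comes from an array that stores a nested sequence of probabilistically checkable proofs.

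## 1. Introduction

Networks and records of higher-order interactions are symbolic arrays whose indices name individuals. When the names carry no information, such an array is exchangeable. The usual models assume more, namely that the array is part of an infinite exchangeable one, so that the Aldous–Hoover representation applies [1, 12].

Latent weights measure how much of a source obeys an assumption of this kind. Pearson and Lladser [17] define the weight $\lambda_{\mathcal Q}(P)$ of a class $\mathcal Q$ in a law $P$ as the largest $\lambda$ such that $P\ge\lambda Q$ for some $Q\in\mathcal Q$. Its complement is the mixture index of fit of Rudas, Clogg and Lindsay [18]. For the class $\mathcal E$ of exchangeable laws, it is shown in [17, Section 3.1] that
$$\lambda_{\mathcal E}(P)\le\lambda_{\mathcal E}(P_s),\tag{1}$$
where $P_s$ is a marginal on $s$ indices, and the tightness of (1) is related there to extendibility. The result is stated for strings, but its proof applies to arrays.

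The bound can be very loose. Let $P_3$ be the law of the graph induced on three distinct random vertices of a pentagon. It is exchangeable, so the right-hand side of (1) is one. However, it never produces a triangle or an empty graph, and every graph on six vertices contains one of these. Hence any source on six or more vertices with this marginal has exchangeable weight zero.

The most one can hope for is to replace $\mathcal E$ on the right of (1) by the class $\mathcal I$ of infinitely extendible laws (Proposition 2.2). Let $d_r(k,s,\epsilon)$ be the least number of indices for which
$$(1-\epsilon)\,\lambda_{\mathcal E}(P)\le\lambda_{\mathcal I}(P_s)\tag{2}$$
holds for all sources of $r$-way arrays over $k$ letters. Write $T_0(x)=x$ and $T_{h+1}(x)=2^{T_h(x)}$. In this manuscript we prove the following for $0<\epsilon\le1/2$.

| Order | Assumptions | Size needed for (2) |
|---|---|---|
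| $r=2$ | $s\ge3$, $k\ge2$ | $2^k<d_2\le\epsilon^{-\exp(k^C)}$ |
| $r\ge3$ | $s\ge6$, $k\ge k_0$ | $T_{\lfloor k^c\rfloor}(1/\epsilon)\le d_r\le T_{\lceil k^C\rceil}(1/\epsilon)$ |

Here $c>0$ and $k_0$ are absolute, and $C$ depends only on $r$ and $s$. For comparison, an elementary argument gives $d_1\le\lceil ks^2/\epsilon\rceil$.

Thus the worst-case contamination decays polynomially with the size of a network. From order three on, it exceeds the reciprocal of any prescribed iterated logarithm, on a suitable fixed alphabet. We also construct exchangeable three-way sources of tower size in which the weight of $\mathcal I$ is at most $k^{-c}$.

The closest earlier results are finite de Finetti theorems in total variation, for strings [8, 6] and networks [15]. In that distance $s^2/\epsilon$ indices suffice for every $r$ and $k$. The gap between total variation and latent weight, noted in [17], is therefore of tower type here. De Finetti reductions [4] give pointwise inequalities, but in the opposite direction. For $r\ge2$ we know of no earlier bound on $d_r$ other than the lower bounds supplied by Ramsey numbers, whose tower height does not grow with $k$.

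Several ideas in the proofs are borrowed. Repairing a blow-up by Ramsey's theorem is standard in induced removal lemmas [2, 3], which concern edit distance. Representing the tests of a verifier by vertices goes back to [11]. Our self-referential verifier is in the spirit of [9, 13], and storing a structure in the digits of a density is in the spirit of [7].

**Paper organization.** Section 2 introduces extendible weights. Section 3 proves the upper bounds on $d_r$ and the lower bound for $r=2$. Section 4 constructs the three-way arrays.

## 2. Extendible weights

**Throughout, $\mathcal X$ is an alphabet of $k\ge2$ letters, and $0<\epsilon\le1/2$.** We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ for total variation.

An *array* on a set $V$ is a map $G:V^r\to\mathcal X$. A tuple $v\in V^s$ induces the *pattern* $G[v]$, the array on $[s]$ with entries $G(v_{i_1},\dots,v_{i_r})$. A *source of size $d$* is a law $P$ on arrays on $[d]$, and $P_s$ is its marginal on $[s]$. A source belongs to $\mathcal E$ if it is invariant when one permutation is applied to all $r$ indices. The class $\mathcal I$ consists of the marginals $Q_s$ of exchangeable laws $Q$ on arrays on $\mathbb N$. It is convex and compact, so the *extendible weight* $\lambda_{\mathcal I}$ is attained.

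If $|V|=d\ge s$, let $P^G$ and $\tilde P^G$ be the laws of $G[v]$ when $v$ is sampled without and with replacement, respectively. Then $\tilde P^G\in\mathcal I$ and
$$\|P^G-\tilde P^G\|\le s^2/(2d).\tag{3}$$

**Definition 2.1.** For $d\ge s$, let $\kappa=\kappa_r(k,s,d)$ be the minimum of $\lambda_{\mathcal I}(P^G)$ over arrays $G$ on $[d]$.

**Proposition 2.2.**

(a) $\kappa$ is the largest constant such that $\kappa\,\lambda_{\mathcal E}(P)\le\lambda_{\mathcal I}(P_s)$ for all sources of size $d$.

(b) Every law $\mu$ on patterns is the marginal of a source $P$ of size $d$ with $\lambda_{\mathcal E}(P)\ge\lambda_{\mathcal I}(\mu)$.

(c) $\kappa$ is nondecreasing in $d$, and nonincreasing in $r$, $k$ and $s$.

*Proof.* The marginals of exchangeable sources are exactly the mixtures of the laws $P^G$. Since $\mathcal I$ is convex, they all have extendible weight at least $\kappa$. Applying this to the exchangeable component of $P$ gives the inequality in (a). A random relabelling of a minimizing $G$ gives equality.

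For (b), extend the largest component of $\mu$ in $\mathcal I$ exchangeably, and extend the remainder arbitrarily.

Monotonicity in $d$ holds because marginals of exchangeable sources are exchangeable. To increase $r$, $k$ or $s$, add an unused index position, add an unused letter, or sample another vertex. A component of the new law pushes forward to a component of the old one by repeating the last index, merging the new letter into an old one, or dropping the new vertex. ∎

In particular, $d_r(k,s,\epsilon)$ is the least $d\ge s$ with $\kappa\ge1-\epsilon$.

For a string $G$ with letter counts $a_x$, we have $P^G(x_1,\dots,x_s)\ge\prod_j\big((a_{x_j}-s)_+/d\big)$. The right-hand side is a multiple of an i.i.d. law, with mass at least $1-ks^2/d$. This gives the bound on $d_1$ quoted above.

## 3. Bounds on extendible weights

By Proposition 2.2(c), we may assume for the upper bounds that $s\ge r\ge2$. Let $K=k^{s^r}$ be the number of patterns.

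The approximation (3) does not control weights because $\tilde P^G$ may charge patterns that are very rare under $P^G$. Call a function $\delta$ on $(0,1/2]$, with $0<\delta(\eta)\le\eta/s$, *admissible* if it has the following property. For every $\eta$ and every array $G$ of size $d\ge1/\delta(\eta)$, there is $Q\in\mathcal I$ such that
$$\|Q-P^G\|\le\eta,\qquad Q(F)=0\ \text{ whenever }P^G(F)<\delta(\eta).\tag{4}$$

**Lemma 3.1.** Let $\delta$ be admissible, $\eta_0=\epsilon$ and $\eta_{j+1}=\epsilon\,\delta(\eta_j)$. Then $d_r(k,s,\epsilon)\le1/\eta_{K+1}$.

*Proof.* Let $G$ have size $\lceil1/\delta(\eta_K)\rceil\le1/\eta_{K+1}$. The intervals $[\delta(\eta_j),\eta_j/\epsilon)=[\eta_{j+1}/\epsilon,\eta_j/\epsilon)$, for $0\le j\le K$, are disjoint. One of them therefore contains no value $P^G(F)$. Take $Q$ as in (4) for the corresponding $\eta_j$. If $Q(F)>0$ then $P^G(F)\ge\eta_j/\epsilon$, so
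$$Q(F)\le P^G(F)+\eta_j\le(1+\epsilon)P^G(F).$$
Hence $P^G\ge(1-\epsilon)Q$. ∎

A *blow-up* of $u\in V^t$ is an array on $[t]\times[0,1]$ with two properties:

- Its entry at $((a_1,y_1),\dots,(a_r,y_r))$ depends only on the $a_i$ and on the relative order, including ties, of the $y_i$.
- Any $s$ points with distinct first coordinates $a_1,\dots,a_s$ induce $G[u_{a_1},\dots,u_{a_s}]$.

Call $u$ *$\delta$-repairable* if it has a blow-up in which every pattern on $s$ distinct points has $P^G$-probability at least $\delta$.

**Lemma 3.2.** Let $t=\lceil2s^2/\eta\rceil\le d$. If a uniform $u\in V^t$ is $\delta(\eta)$-repairable with probability at least $1-\eta/2$, then some $Q\in\mathcal I$ satisfies (4).

*Proof.* Draw $u$ conditionally on being repairable, and sample infinitely many independent uniform points of its blow-up. The first $s$ points have a pattern law $Q\in\mathcal I$ with the required support. Removing the conditioning costs $\eta/2$ in total variation, and repeated first coordinates cost $s^2/(2t)$. Together with (3), the total is at most $\eta$. ∎

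**Theorem 3.3.** There is $C=C(r,s)$ such that $d_r(k,s,\epsilon)\le T_{\lceil k^C\rceil}(1/\epsilon)$.

*Proof.* Take $t$ as in Lemma 3.2. Let $R$ be the least integer such that every colouring of the $r$-subsets of $[R]$ with $k^{(tr)^r}$ colours has a monochromatic set of size $s+r$. Put
$$\gamma=\frac{\eta}{2k^{t^r}},\qquad\delta=\delta(\eta)=\frac{\gamma^{R^t}}{3K(tR)^s},$$
and let $d\ge1/\delta$. With probability at least $1-\eta/2$, the pattern $G[u]$ is induced by at least a fraction $\gamma$ of $V^t$. We show that such a $u$ is $\delta$-repairable.

Draw independent uniform vertices $v_{a,j}$, for $a\in[t]$ and $j\in[R]$. By Jensen's inequality, applied once for each $a$, all tuples $(v_{1,j_1},\dots,v_{t,j_t})$ induce $G[u]$ with probability at least $\gamma^{R^t}$. A vertex repeats with probability at most $(tR)^2\delta$. Some $s$ distinct vertices among those drawn induce a pattern with $P^G(F)<\delta$ with probability at most $(tR)^sK\delta$. Fix an outcome in which the first event occurs and the other two do not.

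Colour $\{j_1<\dots<j_r\}$ by the pattern induced on $(v_{a,j_i})_{a\le t,\,i\le r}$. Let $J$ consist of the first $s$ elements of a monochromatic set of size $s+r$. For $j_1,\dots,j_r\in J$, the entry $G(v_{a_1,j_1},\dots,v_{a_r,j_r})$ depends only on the $a_i$ and the relative order of the $j_i$. When there are ties, this follows by padding $\{j_1,\dots,j_r\}$ with the last elements of the monochromatic set.

This rule defines an array on $[t]\times[0,1]$. Any $s$ distinct points have the same pattern as $s$ distinct vertices $v_{a,j}$ with the same first coordinates, so it is the required blow-up.

Thus $\delta$ is admissible. By the Erdős–Rado bound [10], $R$ is at most a tower of bounded height, for fixed $r$ and $s$, in the number of colours. Hence $k/\eta_{j+1}\le T_{C'}(k/\eta_j)$ for some $C'=C'(r,s)$. Lemma 3.1 gives $d_r\le T_{C'(K+1)}(k/\epsilon)$, and $k/\epsilon\le T_k(1/\epsilon)$. ∎

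### 3.1. Two-way arrays

**In this subsection $r=2$.** We show that $\delta$ can be taken polynomial in $\eta$.

There are $\chi=k^3$ *colours* $c=(x,y,z)\in\mathcal X^3$. A *$c$-clique* is a tuple $v\in V^s$, with repetitions allowed, such that $G(v_a,v_{a'})$ equals $x$, $y$ or $z$ according as $a=a'$, $a<a'$ or $a>a'$. Let $\mu$ be the uniform measure on $V$ and its powers, and let $\nu_c(A)$ be the measure of the set of $c$-cliques in $A^s$.

Any sequence of $R=\chi^{\chi(s+1)}$ vertices contains a clique. Indeed, colour $a<a'$ by $(G(v_a,v_a),G(v_a,v_{a'}),G(v_{a'},v_a))$, take a monochromatic set of size $s+1$, and drop its last element. Sampling the sequence from $A$ gives
$$\mu(A)^s\le R^s\sum_c\nu_c(A).\tag{5}$$

**Lemma 3.4.** Let $0<\gamma\le1/R$ and $D=s(\chi+3)$. There are sets $V_c$, covering all of $V$ but a set of measure at most $\gamma$, such that $\nu_c(A)\ge\gamma^D$ whenever $A\subset V_c$ and $\mu(A)\ge\gamma$.

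*Proof.* For each $c$, choose a maximal disjoint family of sets with $\mu\ge\gamma$ and $\nu_c<\gamma^D$. Let $V_c$ be the complement of its union. The uncovered vertices lie in at most $\gamma^{-\chi}$ cells, each the intersection of one set from every family. By (5), each cell $A$ satisfies $\mu(A)^s\le R^s\chi\gamma^D\le\gamma^{s(\chi+1)}$. Summing over cells completes the proof. ∎

**Theorem 3.5.** For $s\ge3$ there is $C=C(s)$ such that $2^k<d_2(k,s,\epsilon)\le\epsilon^{-\exp(k^C)}$.

*Proof.* For the lower bound we may assume $2^k\ge s$. Label each pair of distinct points of $\{0,1\}^k$ by the first coordinate at which they differ, and label the diagonal arbitrarily. No triangle is monochromatic. By Ramsey's theorem no infinite symmetric array has this property, so the extendible weight is zero.

For the upper bound, take $t$ as in Lemma 3.2 and put
$$J=s\chi,\qquad M=K\chi^{sJ},\qquad\gamma_1=\frac{\eta}{8t^sMR},\qquad\gamma_{j+1}=\gamma_j^{D+2},\qquad\delta(\eta)=\frac{\gamma_{J+1}}{s^2}.$$
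Apply Lemma 3.4 at each of the scales $\gamma_1,\dots,\gamma_J$. To each vertex $v$ covered at all scales, assign a *profile* $(c_1(v),\dots,c_J(v))$ of colours whose sets contain it. Choose a colour $c(v)$ occurring at least $s$ times in the profile. The *type* of an $s$-tuple of covered vertices consists of its pattern and its profiles. There are at most $M$ types.

Except with probability $2t\gamma_1+2t^sM\gamma_1\le\eta/2$, all entries of a uniform $u\in V^t$ are covered, and any $s$ of them have a type of measure at least $2\gamma_1$. For such a $u$, define an array $\Gamma$ on $[t]\times[0,1]$. Between parts $a\ne a'$ use the letter $G(u_a,u_{a'})$. Inside part $a$, use the three letters of $c(u_a)$ according to the order of the points.

Fix $s$ parts. We can greedily assign to them distinct scales $j_a$ with $c_{j_a}(u_a)=c(u_a)$. Renumber the parts $1,\dots,s$ so that $j_1<\dots<j_s$. Let $A_0\subset V^s$ consist of the tuples with the type of $(u_1,\dots,u_s)$. Let $A_a$ consist of the tuples $(C_1,\dots,C_a,v_{a+1},\dots,v_s)$ such that each $C_i$ is a $c(u_i)$-clique, and every choice of one vertex from each $C_i$ gives a member of $A_0$.

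Suppose that $\mu(A_{a-1})\ge2\gamma_{j_a}$, as is true for $a=1$. The fibre of $A_{a-1}$ in the coordinate $v_a$ then has measure at least $\gamma_{j_a}$, over a set of the other coordinates of measure at least $\gamma_{j_a}$. Each fibre lies in the set $V_{c(u_a)}$ of scale $j_a$. By Lemma 3.4,
$$\mu(A_a)\ge\gamma_{j_a}^{D+1}\ge2\gamma_{j_a+1}.$$
Induction gives $\mu(A_s)\ge2\gamma_{J+1}$.

Since $A_s$ is nonempty, the first letter of $c(u_a)$ is $G(u_a,u_a)$, so $\Gamma$ is a blow-up of $u$. Any pattern $F$ of $\Gamma$ on $s$ distinct points in the chosen parts appears at fixed distinct positions of every member of $A_s$. Hence $\tilde P^G(F)\ge2\gamma_{J+1}$, and (3) gives $P^G(F)\ge\delta(\eta)$ when $d\ge1/\delta(\eta)$.

Thus $\delta$ is admissible. Moreover $\delta(\eta)\ge\eta^{p}$ with $p=\exp(O_s(k^4))$, so $\eta_{j+1}\ge\eta_j^{p+1}$. Lemma 3.1 gives $d_2\le\epsilon^{-(p+1)^{K+1}}$. ∎

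## 4. Three-way arrays with small extendible weight

**From now on $r=3$ and $s=6$, unless stated otherwise.**

The vertices of our array are the leaves of a tree whose branching grows like a tower. The children of a node act as tests, which certify that nodes at the next scale have no more children than they should. A component of large weight cannot branch much less than the tree either, because two of its indices would then share an ancestor too often. It therefore keeps enough tests to certify the following scale. Eventually this bounds its number of leaves, which is impossible in an infinite array.

### 4.1. Tests that certify larger tests

We use two published results. The first is the existence of good codes [14]. There are an integer $C_0$, a number $\rho>0$ and a polynomial-time map $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{C_0n}$, defined for all $n$, whose codewords differ pairwise in more than a fraction $4\rho$ of their positions. For a word $f$, let $\hat f$ be the message of a nearest codeword, with a fixed rule for ties.

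The second is the existence of efficiently verifiable proofs of proximity.

**Theorem 4.1** (Mie [16]; see also [5])**.** Let $\mathcal L$ be a set of pairs $(e,y)$ of binary strings, decidable in nondeterministic polynomial time, and let $\rho>0$. There are a constant $q$ and a randomized verifier which, given $e$ and the number $|y|$, runs in time polynomial in $|e|+\log|y|$ and reads at most $q$ bits of $y$ and of a proof $\pi$, such that:

(i) If $(e,y)\in\mathcal L$, some $\pi$ is always accepted.

(ii) If some $\pi$ is accepted with probability greater than $1/2$, then $(e,y')\in\mathcal L$ for a string $y'$ of length $|y|$ that differs from $y$ in at most $\rho|y|$ positions.

By simulating all possible answers and enlarging $q$, we may assume that the verifier computes from its coins exactly $q$ queries and an acceptance predicate on $\{0,1\}^q$.

Let $\mathcal L$ consist of the pairs $\big((e,p,\beta),\mathrm{Enc}(x)\mathrm{Enc}(x')\big)$ with the following properties. The strings $x\ne x'$ have equal length. The multitape Turing machine with code $e$, on input $(e,x,x')$, halts within $|x|^2$ steps, and the $p$-th bit of its output is $\beta$.

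This language is in NP. Fix its verifier, so that $q$ is an absolute constant. Put
$$n^+=2^{\lfloor n^\theta\rfloor},$$
where $1/\theta$ is an integer so large that, for fixed $(e,p,\beta)$ and $|y|=2C_0n^+$, the verifier takes $O(\sqrt n)$ steps.

Let $b$ be a power of two. Given $e$, and for large $n$, we regard each $z\in\{0,1\}^n$ as a *test*. Its first $\log_2(2b)$ bits specify a *claim* $(p,\beta)\in[b]\times\{0,1\}$. Its other bits are coins for the verifier, run on $(e,p,\beta)$ with $|y|=2C_0n^+$. Each query has a *target*, which is the first half of $y$, the second half, or the proof. It also has an *address* within that target. We include the claim in the address of a proof query, so that one string $\pi$ holds separate proofs for all claims.

The *signature* $\psi(z,z')$ lists the claims, targets and predicates of both tests, and records which of their $2q$ addresses coincide. This takes $2\log_2(2b)+O_q(1)$ bits. Fix $b$ so large that we may write $\psi(z,z')\in\{0,1\}^b$.

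A single machine computes $\psi(z,z')$ from $(e,z,z')$, in time $o(n^2)$ for each fixed $e$. **We now fix $e$ to be the code of this machine.** There is an absolute $n_*$ such that, for $n\ge n_*$, the tests are defined, the machine halts within $n^2$ steps, $n^+\ge n$, and $(n^+)^+\ge2^n$. We take $n_*$ large enough for the estimates of Section 4.3 as well.

Given words $f,f'$, a proof $\pi$ and a label $\ell\in\{0,1\}^b$, say that $(f,f',\pi,\ell)$ *passes* a test with claim $(p,\beta)$ if either $\ell_p\ne\beta$ or the test accepts $(ff',\pi)$. Let $\sigma=1-1/(4b)$.

**Lemma 4.2.** Let $n\ge n_*$.

(i) For distinct $x,x'\in\{0,1\}^{n^+}$, there is $\pi_{x,x'}$ such that $(\mathrm{Enc}(x),\mathrm{Enc}(x'),\pi_{x,x'},\psi(x,x'))$ passes every test in $\{0,1\}^n$.

(ii) If $(f,f',\pi,\ell)$ passes more than a fraction $\sigma$ of these tests, then $\hat f\ne\hat f'$ and $\ell=\psi(\hat f,\hat f')$.

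*Proof.* By the choice of $e$, membership in $\mathcal L$ means that $x\ne x'$ and $\psi(x,x')_p=\beta$. So (i) follows from Theorem 4.1(i).

For (ii), fix $p$. The tests with claim $(p,\ell_p)$ form a fraction $1/(2b)$ of all tests, so more than half of them accept. Theorem 4.1(ii) gives $x\ne x'$ with $\psi(x,x')_p=\ell_p$, whose codewords are within relative distance $2\rho$ of $f$ and $f'$. By the distance of the code, $x=\hat f$ and $x'=\hat f'$. This holds for every $p$. ∎

### 4.2. The array

Fix $L\ge4$ and $n_0\ge n_*$. Put $n_{i+1}=n_i^+$ and $\tau=\lceil8b\ln L\rceil$, so that $\sigma^\tau\le L^{-2}$.

We use coordinates $0,1,\dots,H$, where $H=L\tau$. Block $0$ is $\{0\}$, and block $i\in[L]$ is $\{(i-1)\tau+1,\dots,i\tau\}$. For $h$ in block $i$, let $Z_h=\{0,1\}^{n_i}$. The vertex set is $V=\prod_hZ_h$, of size
$$d\ge n_L\ge T_{\lfloor L/2\rfloor}(n_0).\tag{6}$$

For $u=v$, the entry $G(u,v,w)$ is a blank. For $u\ne v$ it lists:

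- the first coordinate $h=h(u,v)$ at which $u$ and $v$ differ;
- the label $\ell(u,v)=\psi(u_h,v_h)$;
- if $h$ lies in block $i\ge1$, then for each $g$ in block $i-1$, the $q$ bits $\alpha_g(u,v,w)$ that the test $w_g$ reads from $(\mathrm{Enc}(u_h),\mathrm{Enc}(v_h),\pi_{u_h,v_h})$.

The alphabet has at most $1+(H+1)2^{b+q\tau}=L^{O(1)}$ letters, independently of $n_0$. We will append further data to the entries. The next two lemmas hold whatever is appended.

Call an array on $\mathbb N$ *legal* if every pattern on six distinct indices occurs on six distinct vertices of $G$. In a legal array, $h$, $\ell$ and $\alpha_g$ can be read from the entries. Write $u\sim_jv$ if $u=v$ or $h(u,v)>j$. By legality these are nested equivalence relations, and $\sim_H$ is equality. We need three more terms.

- A *fan* at $j$ is a set of indices with $h(u,v)=j$ for all distinct members. Representatives of the $\sim_j$-classes inside one $\sim_{j-1}$-class form a fan.
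- Coordinate $j$ is *decodable* if there is a map $x:\mathbb N\to Z_j$ such that $h(u,v)=j$ implies $x(u)\ne x(v)$ and $\ell(u,v)=\psi(x(u),x(v))$.
- A *panel* at $g$ is a fan $W$ at $g$ with $|W|>\sigma|Z_g|$, together with an injection $z:W\to Z_g$ such that $\ell(w,w')=\psi(z(w),z(w'))$ for distinct members.

At a decodable coordinate $j$, every fan has at most $|Z_j|$ members, and every fan with more than $\sigma|Z_j|$ members is a panel.

**Lemma 4.3.** If a legal array has a panel at a coordinate $g$ of block $i-1$, where $i\in[L]$, then every coordinate $j$ of block $i$ is decodable.

*Proof.* We build a word $f_u$ for each index $u$, and a proof $\pi_{uv}$ for each ordered pair with $h(u,v)=j$. For such a pair and $w\in W$, regard each bit of $\alpha_g(u,v,w)$ as a *report* on the position of $f_u$, $f_v$ or $\pi_{uv}$ named by the corresponding query of $z(w)$.

We claim that two reports on the same position agree. Suppose they come from $(u,v,w)$ and $(u',v',w')$. If $w=w'$, adjoin any other member of $W$. At most six indices are involved, so there is an injection $\iota$ of them into $V$ that preserves all entries.

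The images of the two members of $W$ first differ at $g$, and their $g$-th coordinates have the same signature as the two tests assigned by $z$. Hence the corresponding queries of $(\iota w)_g$ and $(\iota w')_g$ have the same targets as before, and their addresses again coincide. In $G$, they therefore read the same bit of the same codeword or proof. This proves the claim.

Set all unreported bits to zero. Now embed $u$, $v$, $w$ and another member of $W$ in the same way. The signature shows that $z(w)$ and $(\iota w)_g$ have the same claim and predicate. By Lemma 4.2(i), $\alpha_g(u,v,w)$ satisfies this predicate whenever the claim is true of $\ell(u,v)$.

Thus $(f_u,f_v,\pi_{uv},\ell(u,v))$ passes every test in $z(W)$. By Lemma 4.2(ii), the map $x(u)=\hat f_u$ decodes $j$. ∎

Let $\mathcal B$ be the set of legal arrays in which $\sim_0$ has at most $|Z_0|$ classes and every coordinate of block $1$ is decodable. This set is invariant under permutations. It is measurable because, by compactness, decodability can be checked on finite sets of indices.

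**Lemma 4.4.** Let $Q$ be an exchangeable law on arrays on $\mathbb N$ with $\lambda Q_6\le P^G$, where $\lambda>0$. Then $Q$-almost every array is legal, and $\lambda Q(\mathcal B)\le1/L$.

*Proof.* Legality is immediate. For $1\le i<L$, let $\Pi_i=\prod_{h\le i\tau}|Z_h|$, and let $A_i$ be the event that $\sim_{i\tau}$ has at most $\sigma^\tau\Pi_i$ classes.

Consider an array in $\mathcal B$ that lies in no $A_i$, and suppose that blocks $1,\dots,i$ are decodable, with $i<L$. If every fan at every coordinate $h$ of block $i$ had at most $\sigma|Z_h|$ members, then $A_i$ would hold. So block $i$ has a panel, and Lemma 4.3 makes block $i+1$ decodable. By induction, all of blocks $1,\dots,L$ are decodable. Then $\sim_H$ has finitely many classes, which is impossible because it is equality on $\mathbb N$. Hence $\mathcal B\subset\bigcup_iA_i$.

On $A_i$, the Cauchy–Schwarz inequality shows that at least a fraction $1/(\sigma^\tau\Pi_i)$ of the pairs in $[n]^2$ are equivalent. Taking expectations and letting $n\to\infty$, we obtain
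$$\frac{\lambda Q(A_i)}{\sigma^\tau\Pi_i}\le\lambda Q(1\sim_{i\tau}2)\le P^G(1\sim_{i\tau}2)\le\frac1{\Pi_i}.$$
Thus $\lambda Q(A_i)\le L^{-2}$, and summing over $i$ finishes the proof. ∎

**Theorem 4.5.** For each $L\ge4$ there is a three-way array $G$ over $L^{O(1)}$ letters, of size at least $T_{\lfloor L/2\rfloor}(n_*)$, whose six-index pattern law satisfies $\lambda_{\mathcal I}(P^G)\le1/L$.

*Proof.* Take $n_0=n_*$, and append $(u_0,\dots,u_\tau)$ to $G(u,v,w)$. Since $n_0$ and $n_1$ are absolute constants, the alphabet still has $L^{O(1)}$ letters. In every legal array, the appended data decode coordinates $0,\dots,\tau$. So $Q(\mathcal B)=1$ in Lemma 4.4. ∎

### 4.3. Fixed alphabets

To let the size grow over a fixed alphabet, we must enforce $\mathcal B$ for large $n_0$ without naming the elements of $Z_0$. We do so by storing their signatures in the digits of a frequency. Put $B=2^{b+6}$ and $\epsilon(n)=B^{-6\cdot4^n}$.

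**Lemma 4.6.** For all $L\ge4$ and $n_0\ge n_*$, one can append an absolutely bounded number of bits to the entries of $G$ so that $\lambda_{\mathcal I}(P^G)<1-\epsilon(n_0)$.

*Proof.* Let $m=2^{n_0}$ and $\epsilon=\epsilon(n_0)=B^{-6m^2}$. Identify $Z_0$ with $[m]$.

*The appended data.* For $z,z'\in[m]$, let $\omega(z,z')$ be an even integer in $[0,B-2]$ that encodes $\psi(z,z')$, the sign of $z-z'$, and the truth values of $z'\equiv z+1\pmod m$, $z'=1$ and $z'=m$. List the pairs lexicographically, and extend their digits periodically to a sequence $\omega_1,\omega_2,\dots$. For the $j$-th pair $(z,z')$, define
$$\Phi(z,z')=\Phi_j=\sum_{i\ge0}\omega_{j+i}B^{-i-1}\in[0,1].$$
Then $B\Phi_j=\omega_j+\Phi_{j+1}$.

Append to $G(u,v,w)$ the digit $\omega(u_0,v_0)$ and a *flag*. The flag is one when $w_H$, read as a binary fraction, is less than $\Phi(u_0,v_0)$. Its frequency over $w\in V$ is within $2^{-n_L}$ of $\Phi(u_0,v_0)$. Note that $n_L\ge n_4\ge2^m$.

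In a legal array, write $\omega^*(u,v)$ for the appended digit. It tells us whether $v$ is *first* or *last*, and whether $v$ is a cyclic successor of $u$, written $u\to v$. Say that $(u',v')$ *follows* $(u,v)$ in either of two cases:

- $v$ is not last, $u'=u$ and $v\to v'$;
- $v$ is last, $u\to u'$ and $v'$ is first.

*Approximate identities.* Suppose, for a contradiction, that $(1-\epsilon)Q_6\le P^G$ for an exchangeable $Q$. By (3) and $d\ge2^{2^m}$, we have $\|Q_6-\tilde P^G\|\le2\epsilon$. Lemma 4.4 gives $Q(\mathcal B)\le1/2$. Hence $Q'=Q(\,\cdot\mid\mathcal B^c)$ is exchangeable and $Q'\le2Q$. We will show that $Q'(\mathcal B)>0$.

By de Finetti's theorem, the following limiting frequencies over $w$ exist almost surely: the frequency $S$ of first indices, the frequency $S(u)$ of successors of $u$, and the frequency $\Phi^*(u,v)$ of flags at $(u,v,w)$. For indices that need not be distinct, consider the *defects*
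$$S-\tfrac1m,\qquad S(u)-\tfrac1m,\qquad\mathbf 1\{u\text{ is first}\}\,\big(\Phi^*(u,u)-\Phi_1\big),$$
$$\mathbf 1\{(u',v')\text{ follows }(u,v)\}\,\big(B\Phi^*(u,v)-\omega^*(u,v)-\Phi^*(u',v')\big).$$

Each defect involves at most four indices. To compute its second moment, replace the frequencies in the two factors by the corresponding indicators at two fresh indices, one for each factor. This gives the expectation of a function of a six-index pattern, bounded in absolute value by $B^2$.

Under $\tilde P^G$ this expectation is at most $(B+1)^24^{-n_L}\le\epsilon$. The second moment is therefore at most $5B^2\epsilon$ under $Q$, and at most $10B^2\epsilon$ under $Q'$. So every defect has $Q'$-mean absolute value at most $\zeta=4B^{1-3m^2}$.

*Finding a path.* Let $p_j$ be the $Q'$-probability that index $1$ is first and $1\to2\to\dots\to j$. The first two defects give $p_1\ge1/m-\zeta$ and $p_{j+1}\ge p_j/m-\zeta$. Hence $p_{m+1}\ge m^{-m-1}-2\zeta$.

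Let $\xi=B^{-m^2-1}$. By Markov's inequality, some defect with indices in $[m+1]$ exceeds $\xi$ in absolute value with probability at most $2(m+1)^4\zeta/\xi$. Since $n_*$ is large, this is less than $m^{-m-1}-2\zeta$. Thus, with positive probability, the array is legal, the path $1\to\dots\to m+1$ starts at a first index, and all these defects are at most $\xi$. Consider such an array.

*Reading the digits.* We prove by induction that the $j$-th pair $(u,v)\in[m]^2$ satisfies
$$e_j:=|\Phi^*(u,v)-\Phi_j|\le\xi\,\frac{B^j-1}{B-1},\qquad\omega^*(u,v)=\omega_j.$$
The third defect gives the bound on $e_1$. Assume the bound on $e_j$. One of $(u,v+1)$ and $(u+1,1)$ follows $(u,v)$. Since frequencies lie in $[0,1]$, the fourth defect gives
$$|\omega^*(u,v)-\omega_j|\le Be_j+\xi+1<2.$$
Both digits are even, so they are equal. In particular, $v$ is last exactly when $v=m$. For $j<m^2$, the $(j+1)$-th pair therefore follows $(u,v)$, and $e_{j+1}\le Be_j+\xi$. This completes the induction.

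Consequently $[m]$ is a panel at $0$, and block $1$ is decodable by Lemma 4.3. In the order recorded by the digits, legality forbids an index below $1$, above $m$, or strictly between $j$ and $j+1$. So every index is $\sim_0$-equivalent to a member of $[m]$. The array thus lies in $\mathcal B$, which contradicts $Q'(\mathcal B)=0$. ∎

**Theorem 4.7.** There are absolute constants $c>0$ and $k_0$ such that, for all $r\ge3$, $s\ge6$, $k\ge k_0$ and $0<\epsilon\le1/2$,
$$d_r(k,s,\epsilon)\ge T_{\lfloor k^c\rfloor}(1/\epsilon).$$

*Proof.* By Proposition 2.2(c) we may take $r=3$ and $s=6$. Let $L=\lfloor k^{c'}\rfloor$, with $c'>0$ so small that both constructions use at most $k$ letters.

If $\epsilon>\epsilon(n_*)$, use Theorem 4.5, where $n_0=n_*$. Otherwise use Lemma 4.6, with the largest $n_0$ such that $\epsilon\le\epsilon(n_0)$. In both cases $\lambda_{\mathcal I}(P^G)<1-\epsilon$ and $1/\epsilon<1/\epsilon(n_0+1)\le T_3(n_0)$. By (6) and monotonicity in $d$,
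$$d_3(k,6,\epsilon)>T_{\lfloor L/2\rfloor-3}(1/\epsilon).$$
Take $c=c'/2$ and $k_0$ large. ∎

**Corollary 4.8.** For every $j\ge1$ there is $k$ such that $1-\kappa_3(k,6,d)>1/\log^{(j)}d$ for all large $d$, where $\log^{(j)}$ is the $j$-fold binary logarithm. In contrast, for every $k$ and $s$ there is $a>0$ such that $1-\kappa_2(k,s,d)=O(d^{-a})$.

*Proof.* Choose $k\ge k_0$ with $\lfloor k^c\rfloor>j$, and let $\epsilon=1/\log^{(j)}d$. Then $d=T_j(1/\epsilon)<d_3(k,6,\epsilon)$. The second statement follows from Theorem 3.5 and Proposition 2.2(c). ∎

Two questions remain open. For two-way arrays, we do not know whether the dependence on $k$ is singly or doubly exponential. For three-way arrays, our construction needs a large alphabet, and it does not determine the rate for binary data.
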